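# The best ordering of two-step and multi-step Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the order in which Newton steps and frozen-derivative steps should be carried out when a nonlinear equation is solved in a Banach space. The criterion is the worst-case error under the Kantorovich conditions with $0<h=L\nu<1/2$. For every such $h$, all iterations of the fourth-order two-step Newton method should precede those of the third-order one. At the same cost, this can multiply the number of guaranteed digits by an arbitrarily large factor when $h$ is close to $1/2$ and the run is long. For blocks of frozen steps of arbitrary lengths, the rule "shorter blocks first" is always optimal if and only if $h\le h_c\approx0.4522$, where $h_c$ is defined by an infinite product. For $h\le h_c$ we also find the unique best schedule for every budget of operator and derivative evaluations. Numerical examples, including a Hammerstein equation, are given.

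**AMS Subject Classification.** 65J15, 65H10, 47J25, 65Y20.

**Key Words.** Two-step Newton method, frozen derivative, Banach space, Kantorovich hypothesis, majorizing sequence, rearrangement, worst-case error.

## 1 Introduction

Let $\mathcal X$ and $\mathcal Y$ be Banach spaces, let $\mathcal D\subseteq\mathcal X$ be open and convex, and let $F:\mathcal D\to\mathcal Y$ be Fréchet differentiable. A solution $x^*$ of

$$F(x)=0\tag{1.1}$$

is commonly approximated by Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n).\tag{1.2}$$

Magreñán and Argyros [9] analyze side by side the two-step methods

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=y_n-F'(y_n)^{-1}F(y_n)\tag{1.3}$$

and

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=y_n-F'(x_n)^{-1}F(y_n),\tag{1.4}$$

of orders four and three. Method (1.4) saves one derivative per iteration. Suppose that the budget allows some iterations of each kind. *Which should be carried out first?*

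We treat this question for any number of frozen steps. A **block of length $m$** evaluates the derivative $A$ at the current point and then makes $m$ steps $v\mapsto v-A^{-1}F(v)$. A **schedule** $\mathbf m=(m_1,\dots,m_J)$ runs blocks of these lengths from left to right, starting at $x_0$. It uses $J$ derivatives and $N=m_1+\dots+m_J$ values of $F$. We denote its output by $x_{\mathbf m}$. One iteration of (1.3) is the schedule $(1,1)$, and one iteration of (1.4) is $(2)$.

Fix $L,\nu>0$ with

$$h=L\nu<\tfrac12,\qquad\text{and put}\qquad t^*=\frac{1-\sqrt{1-2h}}{L}.\tag{1.5}$$

Write $U$ and $\bar U$ for open and closed balls. Let $\mathcal K(L,\nu)$ be the class of problems (1.1) for which $F'(x_0)$ has a bounded inverse, $\bar U(x_0,t^*)\subset\mathcal D$, and

$$\|F'(x_0)^{-1}F(x_0)\|\le\nu,\qquad \|F'(x_0)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|\quad(x,y\in\mathcal D).\tag{1.6}$$

By Kantorovich's theorem [7], such a problem has exactly one solution $x^*$ in $\bar U(x_0,t^*)$. The worst-case error of a schedule is

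$$E(\mathbf m)=\sup_{\mathcal K(L,\nu)}\|x_{\mathbf m}-x^*\|.\tag{1.7}$$

Blocks of constant length go back to Traub [13] and Shamanskii [12]. Convergence with irregular derivative updates was studied by Bartle [2] and Dennis [4]. Sharp error bounds are due to Ostrowski [10] and Gragg and Tapia [6] for (1.2), and to Potra and Pták [11] for frozen steps. See [8] for two-step methods under generalized Lipschitz conditions. The choice of an efficient constant block length is studied in [3, 5], and lazy updates for semismooth problems in [1]. The placement of preconditioner updates at fixed cost is examined experimentally, in a different setting, in [14].

The order of convergence $\prod(m_i+1)$ of a schedule does not change when its blocks are permuted. The closest earlier tool for our question is the rule for the asymptotic error constant of a composite iteration [13]. For scalar equations it favours shorter blocks first, but only in the limit $x_0\to x^*$. We know of no earlier result on the best ordering for a given $h$.

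To state our results, let $0<\lambda<1$ and define

$$u_0=1,\qquad u_{j+1}=\lambda u_j\Bigl(1-\frac{u_j}2\Bigr).\tag{1.8}$$

We shall see that the equation

$$\prod_{j=0}^\infty\Bigl(1-\frac{u_j}2\Bigr)=1-\lambda\tag{1.9}$$

has exactly one root $\lambda_c\in(0,1)$. Set

$$h_c=\lambda_c-\tfrac12\lambda_c^2.\tag{1.10}$$

Numerically, $\lambda_c\approx0.6909$ and $h_c\approx0.4522$. We prove the following for the error (1.7).

- For every $h<1/2$, Newton steps should come first. In particular, (1.3) should precede (1.4) (Theorem 4.2).
- If $h\le h_c$, the unique best arrangement of any collection of blocks is the nondecreasing one. For given $N$ and $J$, the unique best schedule has lengths as equal as possible, with the shorter blocks first (Theorem 5.1).
- The constant $h_c$ is sharp for both statements. If $h_c<h<1/2$, the longer of two sufficiently long blocks should come first (Theorem 5.2).
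- For fixed $h<1/2$ and $J$, and large $N$, the first block of a best schedule differs from the others by an explicit amount, up to one step (Theorem 5.3).
- For a fixed collection of blocks and $h$ close enough to $1/2$, the blocks of length five should come last (Theorem 5.4).

Sections 2 and 3 contain the results on majorizing sequences. They are applied to (1.3) and (1.4) in Section 4 and to general schedules in Section 5. Section 6 contains the examples.

## 2 Majorizing sequences for the two-step methods (1.3) and (1.4)

Let $f(t)=\frac L2t^2-t+\nu$. Its zeros are $t^*$ and $t^*+\Delta$, where $\Delta=2\sqrt{1-2h}/L$. Number the steps of a schedule by $i=0,\dots,N-1$, and let $\pi(i)$ be the first step of the block containing step $i$. Define

$$t_0=0,\qquad t_{i+1}=t_i+\frac{f(t_i)}{1-Lt_{\pi(i)}}.\tag{2.1}$$

We have $f(t^*-\varepsilon)=\frac L2\varepsilon(\varepsilon+\Delta)$ and $1-L(t^*-\varepsilon)=\frac L2(2\varepsilon+\Delta)$. So, in a block that starts at $t^*-\varepsilon_0$ with $\varepsilon_0>0$, the distances to $t^*$ satisfy

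$$\varepsilon_{j+1}=\varepsilon_j\,\frac{2\varepsilon_0-\varepsilon_j}{2\varepsilon_0+\Delta}.\tag{2.2}$$

They are positive and strictly decreasing.

We describe a distance $\varepsilon$ by either of two parameters, $\lambda\in(0,1)$ and $\xi>0$, where

$$\varepsilon=\frac\Delta2\,\frac{\lambda}{1-\lambda}=\frac{\Delta}{e^{2\xi}-1},\qquad \tanh\xi=1-\lambda.\tag{2.3}$$

The hyperbolic parameter is classical for Newton's method [10]. A smaller distance means a smaller $\lambda$ and a larger $\xi$. The initial distance $t^*$ corresponds to

$$\lambda_0=1-\sqrt{1-2h},\qquad \xi_0=\operatorname{artanh}\sqrt{1-2h}.$$

We denote the action of a block of length $m$ by $\lambda\mapsto S_m(\lambda)$ and $\xi\mapsto\phi_m(\xi)$. The $n$th iterate of a map $g$ is written $g^{\circ n}$.

**Lemma 2.1.** *We have $\phi_0(\xi)=\xi$ and*

$$\phi_{j+1}=\phi_j+d_j,\qquad\text{where}\qquad \coth d_j+\coth\phi_j=2\coth\xi.\tag{2.4}$$

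*In particular, with $w=e^{-2\xi}$,*

$$\phi_1(\xi)=2\xi,\qquad \phi_2(\xi)=3\xi-\frac12\log\frac{2+w}{1+2w}.\tag{2.5}$$

*Moreover, for $m\ge1$,*

$$\frac\xi2<\frac{\phi_{m+1}(\xi)}{m+2}<\frac{\phi_m(\xi)}{m+1}\le\xi.\tag{2.6}$$

**Proof.** Put $c_j=\coth\phi_j=1+2\varepsilon_j/\Delta$. Then (2.2) becomes

$$c_{j+1}=c_j-\frac{c_j^2-1}{2c_0}=\frac{c_j(2c_0-c_j)+1}{c_j+(2c_0-c_j)}.\tag{2.7}$$

The addition formula for $\coth$ gives (2.4). Hence $d_0=\xi$ and $\coth d_1=(1+4w+w^2)/(1-w^2)$, which gives (2.5).

Since $\phi_j$ increases strictly with $j$, the numbers $d_j$ decrease strictly. Also

$$\coth d_j<2\coth\xi-\tanh(\xi/2)=\coth(\xi/2),$$

so $d_j>\xi/2$. Now (2.6) follows, because $\phi_m/(m+1)$ is the mean of $\xi,d_0,\dots,d_{m-1}$. ∎

**Lemma 2.2.** *For $m\ge2$, the quotient $\phi_m(\xi)/\xi$ is strictly increasing on $(0,\infty)$. Consequently,*

$$\phi_m(\phi_1(\xi))>\phi_1(\phi_m(\xi))\qquad(m\ge2,\ \xi>0).\tag{2.8}$$

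**Proof.** Define $\psi(c)=(c^2-1)\operatorname{arcoth}c$ for $c>1$. For $s>0$,

$$\psi(\coth s)=\frac{s}{\sinh^2s},\qquad \psi''(\coth s)=2s-\sinh2s<0.$$

Thus $\psi$ is strictly concave. Differentiating (2.4) gives

$$\frac{d_j'}{\sinh^2d_j}+\frac{\phi_j'}{\sinh^2\phi_j}=\frac{2}{\sinh^2\xi}.$$

Therefore $\omega_j=\xi\phi_j'-\phi_j$ satisfies

$$\omega_{j+1}=\Bigl(1-\frac{\sinh^2d_j}{\sinh^2\phi_j}\Bigr)\omega_j+\sinh^2d_j\,\bigl[2\psi(\coth\xi)-\psi(\coth\phi_j)-\psi(\coth d_j)\bigr].$$

For $j\ge1$ we have $d_j<\xi<\phi_j$, so the coefficient of $\omega_j$ is positive. The square bracket is positive by (2.4) and strict concavity. Since $\omega_1=0$, we get $\omega_m>0$ for $m\ge2$. This is the first assertion. It implies $\phi_m(2\xi)>2\phi_m(\xi)$, which is (2.8). ∎

**Remark 2.3.** (a) All the maps $\phi_m$ and $S_m$ are strictly increasing. Hence a strict improvement in one part of a schedule survives the remaining blocks.

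(b) By (2.5) and Lemma 2.2, $\phi_2(\xi)/\xi$ increases from $8/3$ to $3$ as $\xi$ runs through $(0,\infty)$.

## 3 Majorizing sequences for blocks of arbitrary length

Consider a block that starts with parameter $\lambda$. By (2.2), the ratios $\varepsilon_j/\varepsilon_0$ are the numbers $u_j$ of (1.8). Define the following functions of $\lambda$:

$$\eta_m=\prod_{j<m}\Bigl(1-\frac{u_j}2\Bigr),\qquad b_j=\frac{u_j}{2-u_j},\qquad K_m=\lambda^{m+1}+\frac{1-\lambda}{\eta_m}.$$

From (1.8) and (2.3),

$$u_m=\lambda^m\eta_m,\qquad \frac{\eta_j}{\eta_{j+1}}=1+b_j,\qquad S_m=\frac{\lambda u_m}{1-\lambda+\lambda u_m}=\frac{\lambda^{m+1}}{K_m}.\tag{3.1}$$

The sequences $u_j$, $b_j$, $\eta_j$ and $b_j/\lambda^j=\eta_j/(2-u_j)$ decrease with $j$. By induction, $u_j$ and $b_j$ are nondecreasing in $\lambda$, and $\eta_j$ is nonincreasing in $\lambda$. Since

$$b_1=\frac{\lambda}{4-\lambda},\qquad b_2=\frac{\lambda^2(4-\lambda)}{16-4\lambda^2+\lambda^3},$$

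we obtain

$$b_1\le\lambda/3,\qquad b_j\le\lambda^j/4\quad(j\ge2).\tag{3.2}$$

We also have

$$K_2=\lambda^3+\frac{8(1-\lambda)}{4-\lambda},\qquad K_2'=3\lambda^2-\frac{24}{(4-\lambda)^2},\tag{3.3}$$

so $K_2$ decreases on $(0,0.7]$. We shall use the following values of these rational functions.

| $\lambda$ | $0.65$ | $0.66$ | $0.7$ |
|---|---|---|---|
| $K_2$ | $1.11044\ldots$ | $1.10186\ldots$ | $1.07027\ldots$ |
| $b_2$ | $0.09704\ldots$ | $0.10002\ldots$ | $0.11242\ldots$ |

In addition, $u_3(0.7)<0.128$, $b_3(0.7)<0.068$ and $K_3(0.7)=1.04913\ldots$. We write $z_+=\max(z,0)$.

**Lemma 3.1.** *The limit $K_\infty=\lim K_m$ exists on $(0,1)$, and*

$$K_{j+1}-K_j=(1-\lambda)\lambda^j\Bigl(\frac{1+b_j}2-\lambda\Bigr).\tag{3.4}$$

*For $2\le m\le\infty$, with $\lambda^\infty=0$,*

$$0<K_m-\Bigl[2-\frac32\lambda+\Bigl(\lambda-\frac12\Bigr)\lambda^m\Bigr]\le\frac{\lambda^2}{6(1+\lambda)}.\tag{3.5}$$

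*Moreover, the following hold.*

(a) *Equation (1.9) has a unique root $\lambda_c\in(0,1)$, and $2/3<\lambda_c<0.7$. We have $K_\infty>1$ on $(0,\lambda_c)$ and $K_\infty<1$ on $(\lambda_c,1)$.*

(b) *For $m\ge2$, $K_m$ is decreasing on $(0,1/2]$, with values in $[5/4,2)$.*

(c) *For $\lambda\ge0.54$ and $j\ge2$, we have $K_{j+1}<K_j$.*

(d) *For $\lambda\le\lambda_c$ and $m\ge2$, we have $K_m\ge1$.*

**Proof.** We have $1/\eta_{j+1}-1/\eta_j=b_j/\eta_j=\lambda^j(1+b_j)/2$, which gives (3.4). Summing from $K_1=2-2\lambda+\lambda^2$ yields

$$K_m=2-\frac32\lambda+\Bigl(\lambda-\frac12\Bigr)\lambda^m+\frac{1-\lambda}2\sum_{j=1}^{m-1}\lambda^jb_j.\tag{3.6}$$

With (3.2), this proves (3.5) and the locally uniform convergence of $K_m$.

Since $\eta_j$ is nonincreasing in $\lambda$, we have $u_j'\le ju_j/\lambda$. Hence

$$-\frac{\eta_m'}{\eta_m}=\sum_{j=1}^{m-1}\frac{u_j'}{2-u_j}\le\sum_{j\ge1}\frac{jb_j}\lambda\le\frac1{12}+\frac1{4(1-\lambda)^2},$$

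and so

$$\Bigl(\frac{1-\lambda}{\eta_m}\Bigr)'\le\frac1{\eta_m}\Bigl[-1+\frac{1-\lambda}{12}+\frac1{4(1-\lambda)}\Bigr].$$

The bracket increases with $\lambda$, and $1/\eta_m\ge2$ for $m\ge1$. The derivative is therefore at most $-1/4$ on $(0,0.7]$ and at most $-11/12$ on $(0,1/2]$.

The first bound shows that $K_\infty$ is strictly decreasing on $(0,0.7]$. By (3.5), $K_\infty(2/3)>1$. The upper bound $2-\frac32\lambda+\lambda^2/(6+6\lambda)$ for $K_\infty$ is decreasing and is less than $1$ at $0.7$. Since (1.9) says that $K_\infty=1$, this proves (a).

For $\lambda\le1/2$ and $m\ge2$ we have $(m+1)\lambda^m\le3/4<11/12$, so $K_m'<0$. By (3.5), $K_m(0+)=2$ and $K_m(1/2)\ge5/4$. This proves (b).

Statement (c) follows from (3.2) and (3.4), because $\lambda-\frac12>\lambda^2/8$ on $[0.54,1)$. Statement (d) follows from (b) on $(0,1/2]$, from (3.5) on $[1/2,2/3]$, and from (a) and (c) on $[2/3,\lambda_c]$. ∎

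The next lemma is the main estimate.

**Lemma 3.2.** *If $0<\lambda\le\lambda_c$ and $j\ge k\ge2$, then*

$$K_k\ge(1+b_j)\Bigl(\frac{K_{j+1}}{K_j}\Bigr)^k.\tag{3.7}$$

**Proof.**

**Case 1: $\lambda\le0.54$.** By Lemma 3.1(b) and (3.5), $K_k\ge1.19$, so $\log K_k>0.17$. By (3.2), $b_j<0.073$. Using $K_j\ge1$, (3.4) and $k\lambda^j\le j\lambda^j\le2\lambda^2$, we get

$$k\log\frac{K_{j+1}}{K_j}\le2\lambda^2\Bigl[\Bigl(\frac12-\lambda\Bigr)_++\frac{\lambda^2}8\Bigr]\le\frac1{27}+\frac{0.54^4}4<0.06.$$

As $0.073+0.06<0.17$, inequality (3.7) holds.

**Case 2: $0.54\le\lambda\le\lambda_c$ and $k\ge3$.** Here $1\le K_{j+1}<K_j\le K_k$. Therefore

$$\log K_k\ge\frac{K_k-1}{K_k},\qquad \log\frac{K_j}{K_{j+1}}\ge\frac{K_j-K_{j+1}}{K_k},\qquad \log(1+b_j)\le b_j,$$

and it suffices to show that

$$K_k-1+k(K_j-K_{j+1})\ge K_kb_j.\tag{3.8}$$

Put $s=(2/3-\lambda)_+$, so that $s<0.13$. We claim that $K_\infty-1\ge5s\lambda^k$. If $s=0$, this is the hypothesis $\lambda\le\lambda_c$. If $s>0$, it follows from $K_\infty-1\ge\frac32s$ and $\lambda^k\le8/27$.

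For $i\ge3$ we have $b_i<0.068$, so (3.4) gives

$$K_i-K_{i+1}\ge(1-\lambda)\lambda^i(0.13-s).$$

Summing over $i\ge k$ and adding the claim yields $K_k-1\ge\lambda^k(0.13+4s)$. Taking $i=j$ yields $k(K_j-K_{j+1})\ge0.9\lambda^j(0.13-s)$. So the left side of (3.8) is at least $\lambda^j(0.247+3.1s)$.

On the other hand, $b_j/\lambda^j\le b_k/\lambda^k$ and $u_k<0.128$. Hence

$$K_kb_j\le\lambda^j\,\frac{1-\lambda+\lambda u_k}{2-u_k}\le\lambda^j\,\frac{1/3+s+0.09}{1.87}<\lambda^j(0.227+s).$$

This proves (3.8).

**Case 3: $0.54\le\lambda\le\lambda_c$ and $k=2$.** Since $K_{j+1}<K_j$, inequality (3.7) holds whenever $K_2\ge1+b_j$. For $j\ge3$ we have $K_2>1.07>1+b_j$. For $j=2$ and $\lambda\le0.66$ we have $K_2>1.101>1+b_2$.

It remains to show that

$$\Theta=3\log K_2-2\log K_3-\log(1+b_2)$$

is positive on $[0.66,0.7]$. On this interval, the function

$$g=K_2-K_3=(1-\lambda)\lambda^2\Bigl(\lambda-\frac12-\frac{b_2}2\Bigr)$$

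satisfies $0<g<0.03$ and $g'\le0.2\,(2\lambda-3\lambda^2)_++\frac4{27}<0.16$. Also $1<K_3<K_2<1.102$, and $K_2'<-0.68$ by (3.3). Thus

$$\Theta'\le K_2'\Bigl(\frac3{K_2}-\frac2{K_3}\Bigr)+\frac{2g'}{K_3}<-0.68\cdot0.7+0.32<0.$$

At $\lambda=0.7$ the listed values give $K_2^3>1.225>(1+b_2)K_3^2$. Hence $\Theta>0$ on the whole interval. ∎

**Lemma 3.3.** *If $0<\lambda\le\lambda_c$ and $1\le k<m$, then $S_m(S_k(\lambda))<S_k(S_m(\lambda))$.*

**Proof.** For $k=1$ this is (2.8). Let $k\ge2$. Multiplying (3.7) over $j=k,\dots,m-1$ and using (3.1), we get

$$\eta_kK_k^{-m}\le\eta_mK_m^{-k}.\tag{3.9}$$

By (3.1), the schedule $(k,m)$ multiplies the distance to $t^*$ by

$$u_k(\lambda)\,u_m(S_k(\lambda))=\lambda^{km+k+m}\;\eta_kK_k^{-m}\;\eta_m(S_k(\lambda)).$$

The factor for $(m,k)$ is obtained by interchanging $k$ and $m$. Since $S_m(\lambda)<S_k(\lambda)$,

$$\eta_m(S_k(\lambda))<\eta_k(S_k(\lambda))\le\eta_k(S_m(\lambda)).$$

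Together with (3.9), this shows that $(k,m)$ has the smaller factor. ∎

Next we move a step from a long block to an earlier short one. The two blocks need not be adjacent.

**Lemma 3.4.** *Let $0<\lambda\le\lambda_c$, and let $a\ge2$, $m\ge a+1$ and $n\ge0$ be integers. Then*

$$S_{m-1}\bigl(S_a^{\circ(n+1)}(\lambda)\bigr)<S_m\bigl(S_a^{\circ n}(S_{a-1}(\lambda))\bigr).\tag{3.10}$$

**Proof.**

**Case 1: $a=2$.** Let $\xi$ correspond to $\lambda$, and put $\zeta=\phi_2^{\circ(n+1)}(\xi)$ and $\tilde\zeta=\phi_2^{\circ n}(2\xi)$. By Remark 2.3(b), $2\xi<\frac34\phi_2(\xi)$. By Lemma 2.2 and induction, $\tilde\zeta<\frac34\zeta$. Since $m\ge3$, (2.6) and Lemma 2.2 give

$$\phi_m(\tilde\zeta)<\tfrac43\phi_{m-1}(\tilde\zeta)<\phi_{m-1}(\zeta).$$

This is (3.10).

**Case 2: $a\ge3$.** Put

$$\mu_i=S_a^{\circ(i+1)}(\lambda),\qquad \tilde\mu_i=S_a^{\circ i}(S_{a-1}(\lambda)),\qquad D_i=(a+2)\log\tilde\mu_i-(a+1)\log\mu_i.$$

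Then $\mu_i<\tilde\mu_i\le S_2(0.7)<1/3$. We claim that $D_i\ge0.18$ for all $i$.

By (3.1) and Lemma 3.1(b),

$$\begin{aligned}D_{i+1}&=(a+1)D_i+(a+1)\log K_a(\mu_i)-(a+2)\log K_a(\tilde\mu_i)\\&\ge(a+1)D_i-\log K_a(\tilde\mu_i).\end{aligned}\tag{3.11}$$

As $K_a(\tilde\mu_i)<2$, the sequence $D_i$ is nondecreasing from any index at which $D_i\ge(\log2)/a$. Also, by (3.1) and Lemma 3.1(d),

$$D_0=-\log(\lambda K_{a-1})-(a+1)\log\frac{K_{a-1}}{K_a}\ge-\log(\lambda K_{a-1})-(a+1)(K_{a-1}-K_a)_+.\tag{3.12}$$

For $\lambda\le0.54$, (3.5) gives $\lambda K_{a-1}\le\frac23+\lambda^3(0.04+\frac16)<0.7$. On $[0.54,0.7]$ we have $K_{a-1}\le K_2$, and $\lambda K_2$ is increasing because $K_2>1$ and $K_2'>-1.4$. The table now shows that $-\log(\lambda K_{a-1})>0.287$ in all cases, and that $-\log(\lambda K_{a-1})>0.325$ if $\lambda\le0.65$. We estimate the subtracted term in (3.12) by (3.4).

- If $a\ge4$, it is at most $5(1-\lambda)\lambda^3\cdot0.2<0.106$. So $D_0>0.18>(\log2)/4$.
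- If $a=3$ and $\lambda\le0.65$, it is at most $4\cdot\frac4{27}\cdot0.15<0.089$. So $D_0>0.236>(\log2)/3$.
- If $a=3$ and $\lambda>0.65$, then $b_2>0.09$, and it is at most $4\cdot\frac4{27}\cdot0.155<0.092$. So $D_0>0.195$. Moreover $\tilde\mu_0\ge S_2(0.65)>0.24$, so $K_3(\tilde\mu_0)\le K_3(0.24)<1.65$ by (3.5). Then (3.11) gives $D_1>0.27>(\log2)/3$.

The claim follows. Finally, $m\ge4$, so (3.4) gives $K_m(\tilde\mu_n)-K_{m-1}(\tilde\mu_n)\le\tilde\mu_n^{\,m-1}<1/27$. Using Lemma 3.1(b) once more,

$$\log\frac{S_m(\tilde\mu_n)}{S_{m-1}(\mu_n)}=D_n+(m-a-1)\log\frac{\tilde\mu_n}{\mu_n}-\log\frac{K_m(\tilde\mu_n)}{K_{m-1}(\mu_n)}\ge0.18-\frac1{27}>0.\qquad∎$$

The last lemma concerns $\lambda$ close to $1$. Define $q_0=1$, $r_0=0$ and

$$q_{j+1}=q_j-\frac{q_j^2}2,\qquad r_{j+1}=(1-q_j)r_j+\frac12,\qquad \kappa_m=\frac{q_mr_m}{1-q_m^2}\quad(m\ge1).\tag{3.13}$$

**Lemma 3.5.** *If $\kappa_k>\kappa_m$, then $S_m(S_k(\lambda))<S_k(S_m(\lambda))$ for all $\lambda<1$ close enough to $1$. Moreover,*

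$$\kappa_1>\kappa_2>\kappa_3>\kappa_4>\kappa_5,\qquad \kappa_5<\kappa_6<\kappa_7<\dots<\kappa_1.\tag{3.14}$$

**Proof.** Put $y=1-\lambda=1/c_0$ and $Q_j=c_j/c_0$. By (2.7), $Q_{j+1}=Q_j-(Q_j^2-y^2)/2$, so $Q_j=q_j+r_jy^2+O(y^4)$. With $A_m=1/q_m>1$, a block of length $m$ sends $y$ to

$$Y_m(y)=\frac y{Q_m}=A_my-\kappa_m(A_m^3-A_m)y^3+O(y^5).$$

Hence

$$Y_m(Y_k(y))-Y_k(Y_m(y))=(A_k^3-A_k)(A_m^3-A_m)(\kappa_k-\kappa_m)y^3+O(y^5).$$

This proves the first assertion.

Direct calculation gives $\kappa_1=\frac13$, $\kappa_2=\frac{18}{55}$ and

$$\kappa_3=0.32537\ldots,\quad \kappa_4=0.32476\ldots,\quad \kappa_5=0.32467\ldots,\quad \kappa_6=0.32480\ldots.$$

For $j\ge1$ and $q=q_j$, (3.13) gives

$$(1-q_{j+1}^2)\,\kappa_{j+1}=\Bigl(1-\frac q2\Bigr)(1-q)(1-q^2)\,\kappa_j+\frac{qP(q)}4\,\Gamma(q),$$

where

$$P(q)=6-2q-2q^2+q^3,\qquad \Gamma(q)=\frac{2-q}{P(q)}=\frac13-\frac{q(1-q)^2}{3P(q)}.$$

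The coefficients of $\kappa_j$ and $\Gamma(q)$ are positive, and their sum is $1-q_{j+1}^2$. So $\kappa_{j+1}$ is a proper convex combination of $\kappa_j$ and $\Gamma(q_j)$. In particular, $\kappa_m<1/3$ for $m\ge2$, and $\kappa_6>\kappa_5$ implies $\kappa_5<\Gamma(q_5)$.

The function $\Gamma$ decreases on $(0,1/3]$, and this interval contains $q_5>q_6>\cdots$. Induction therefore gives $\kappa_j<\kappa_{j+1}<\Gamma(q_j)<\Gamma(q_{j+1})$ for all $j\ge5$. ∎

## 4 Convergence and best ordering of the two-step methods (1.3) and (1.4)

The scalar results are transferred to Banach spaces by the classical majorant argument (compare [4, 7, 11]). We include its proof for completeness.

**Theorem 4.1.** *Let $0<h<1/2$. Every schedule is well defined on every problem in $\mathcal K(L,\nu)$, and its iterates stay in $\bar U(x_0,t^*)$. Moreover,*

$$E(\mathbf m)=t^*-t_N=\frac\Delta2\,\frac{\lambda_J}{1-\lambda_J}=\frac\Delta{e^{2\xi_J}-1},\tag{4.1}$$

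*where $\lambda_i=S_{m_i}(\lambda_{i-1})$ and $\xi_i=\phi_{m_i}(\xi_{i-1})$ for $i=1,\dots,J$.*

**Proof.** Continue the schedule indefinitely by Newton steps, and denote the iterates by $v_0=x_0,v_1,\dots$. By (2.2) and (2.5), $t_i$ increases to $t^*$. We show by induction that

$$\|F'(x_0)^{-1}F(v_i)\|\le f(t_i),\qquad \|v_{i+1}-v_i\|\le t_{i+1}-t_i.$$

The first inequality holds for $i=0$. Suppose that it holds for $i$, and that the second holds for all smaller indices. The Banach lemma gives $\|F'(v_{\pi(i)})^{-1}F'(x_0)\|\le1/(1-Lt_{\pi(i)})$, and the second inequality for $i$ follows. Next,

$$F(v_{i+1})=\int_0^1\bigl[F'(v_i+\theta(v_{i+1}-v_i))-F'(v_{\pi(i)})\bigr](v_{i+1}-v_i)\,d\theta.$$

With $\delta=t_{i+1}-t_i$, this yields

$$\|F'(x_0)^{-1}F(v_{i+1})\|\le L\bigl(t_i-t_{\pi(i)}+\tfrac12\delta\bigr)\delta=f(t_{i+1}).$$

The induction is complete. So $v_i$ converges to a zero of $F$ in $\bar U(x_0,t^*)$, which must be $x^*$, and $\|v_N-x^*\|\le t^*-t_N$. Equality holds for $F=f$ on $\mathbb R$ with $x_0=0$. The other expressions in (4.1) come from (2.3). ∎

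**Theorem 4.2.** *Let $0<h<1/2$.*

(a) *In any schedule, replacing adjacent blocks $(m,1)$ with $m\ge2$ by $(1,m)$ strictly decreases $E$.*

(b) *Among all orderings of $\alpha\ge1$ iterations of (1.3) and $\beta\ge1$ iterations of (1.4), the unique best one runs all iterations of (1.3) first. The unique worst one runs them last.*

(c) *The errors of these two orderings satisfy*

$$\lim_{h\uparrow1/2}\ \lim_{\alpha\to\infty}\ \frac{\log(t^*/E_{\rm best})}{\log(t^*/E_{\rm worst})}=\Bigl(\frac98\Bigr)^{\beta}.$$

**Proof.** Part (a) follows from (2.8), Remark 2.3(a) and (4.1). Applying it twice shows that replacing $(2,1,1)$ by $(1,1,2)$ strictly decreases $E$. This proves (b).

The final parameters of the two orderings are $\phi_2^{\circ\beta}(4^\alpha\xi_0)$ and $4^\alpha\phi_2^{\circ\beta}(\xi_0)$. By (4.1) and Remark 2.3(b), the inner limit in (c) equals $3^\beta\xi_0/\phi_2^{\circ\beta}(\xi_0)$. As $h\uparrow1/2$ we have $\xi_0\to0$, and this quotient tends to $3^\beta/(8/3)^\beta$. ∎

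**Remark 4.3.** (a) The quotient in (c) compares the numbers of guaranteed digits of two computations with the same cost and the same order of convergence. It can be arbitrarily large.

(b) At $h=1/2$ we have $\Delta=0$ in (2.2). Each block then multiplies $t^*-t_i$ by a constant, and the ordering has no effect. This is why that value is excluded.

## 5 Best schedules with blocks of arbitrary length

We call a schedule **optimal** if it minimizes $E$ among all schedules with the same $N$ and $J$.

**Theorem 5.1.** *Let $0<h\le h_c$.*

(a) *Among all rearrangements of a schedule, the nondecreasing one is the unique minimizer of $E$, and the nonincreasing one is the unique maximizer.*

(b) *Let $N=aJ+r$, with integers $a\ge1$ and $0\le r<J$. The unique optimal schedule is*

$$(\underbrace{a,\dots,a}_{J-r},\ \underbrace{a+1,\dots,a+1}_{r}).\tag{5.1}$$

**Proof.** The condition $h\le h_c$ is equivalent to $\lambda_0\le\lambda_c$. The parameters $\lambda_i$ decrease, so Lemmas 3.3 and 3.4 apply at the start of every block. By Lemma 3.3, Remark 2.3(a) and (4.1), putting two adjacent blocks into increasing order strictly decreases $E$. This proves (a).

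An optimal schedule exists, since there are finitely many candidates. It is nondecreasing by (a). Let $\ell$ be its smallest length, and suppose that some length is at least $\ell+2$. Then it contains consecutive blocks

$$\ell,\ \underbrace{\ell+1,\dots,\ell+1}_{n},\ m\qquad(n\ge0,\ m\ge\ell+2).$$

By Lemma 3.4, moving one step from the last of these blocks to the first strictly decreases $E$. This is a contradiction. Hence the lengths differ by at most one, which gives (5.1). ∎

**Theorem 5.2.** *For every $0<h<1/2$,*

$$\lim_{k\to\infty}\frac{E(k+1,k)}{E(k,k+1)}=K_\infty(\lambda_0).\tag{5.2}$$

*If $h_c<h<1/2$, there is $k_0=k_0(h)$ such that $E(m,k)<E(k,m)$ whenever $m>k\ge k_0$. Thus both parts of Theorem 5.1 fail for every such $h$.*

**Proof.** Take $\lambda=\lambda_0$. By (3.1),

$$\log\frac{S_k(S_m(\lambda))}{S_m(S_k(\lambda))}=(m-k)\log K_k+(k+1)\log\frac{K_k}{K_m}+\log\frac{K_m(S_k(\lambda))}{K_k(S_m(\lambda))}.$$

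By (3.4), $|K_k-K_m|\le\lambda^k$. By (3.5), $K_\infty>1/2$, and $K_j(\mu)=2+O(\mu)$ as $\mu\to0$, uniformly in $j\ge2$. Also $S_m(\lambda)<S_k(\lambda)\to0$. So the last two terms tend to zero as $k\to\infty$, uniformly in $m>k$.

Taking $m=k+1$ and using (4.1) gives (5.2). If $h>h_c$, then $\log K_k\to\log K_\infty<0$ by Lemma 3.1(a). The right side is then negative for all large $k$ and all $m>k$. ∎

For long runs, the departure from (5.1) is confined to the first block.

**Theorem 5.3.** *Fix $0<h<1/2$ and $J\ge2$, and put*

$$\tau=\frac{\log K_\infty(\lambda_0)}{\log\lambda_0}.$$

*For all sufficiently large $N$, every optimal schedule satisfies*

$$m_2\le\dots\le m_J\le m_2+1,\qquad |m_1-m_j-\tau|\le1\quad(2\le j\le J).\tag{5.3}$$

*We have $\tau>0$ if and only if $h>h_c$, and $\tau\to\infty$ as $h\uparrow1/2$.*

**Proof.** Put $p_i=m_i+1\le N$. By (2.6), every schedule satisfies

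$$2^{-J}p_1\cdots p_J\le\xi_J/\xi_0\le p_1\cdots p_J.$$

Comparison with (5.1) shows that an optimal schedule has $p_1\cdots p_J\ge(N/2J)^J$. Hence $p_i\ge cN$ for all $i$, where $c=(2J)^{-J}$. In particular, $\lambda_1\le\lambda_c$ for large $N$. The proof of Theorem 5.1(b), applied to the blocks after the first, gives the first part of (5.3).

Put $V_i=-\log\lambda_i$, so that an optimal schedule maximizes $V_J$. By (3.1),

$$V_i=p_iV_{i-1}+\log K_{m_i}(\lambda_{i-1}).$$

Consider the schedules with all $p_i\ge cN/2$. By (3.4) and (3.5), the last term equals $-\tau V_0$ for $i=1$ and $\log2$ for $i\ge2$, up to errors that are exponentially small in $N$. Therefore, uniformly for these schedules,

$$V_J=V_0\,(p_1-\tau)\,p_2\cdots p_J+\log2\sum_{i=2}^J\ \prod_{l>i}p_l+o(1).$$

Starting from an optimal schedule, move one step from block $j$ to block $1$, or in the opposite direction. The sum is a polynomial of degree $J-2$, so it changes by $O(N^{J-3})$. The first term changes by

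$$V_0\,\bigl[\mp(m_1-m_j-\tau)-1\bigr]\prod_{i\ne1,j}p_i.$$

The product is at least $(cN)^{J-2}$, and neither move can increase $V_J$. Hence $|m_1-m_j-\tau|\le1+o(1)$. Since $m_1-m_j$ is an integer and $\tau$ is fixed, the second part of (5.3) follows for large $N$.

The sign of $\tau$ is given by Lemma 3.1(a). As $h\uparrow1/2$, we have $\lambda_0\uparrow1$ and, by (3.5), $\limsup K_\infty(\lambda_0)\le7/12$. So $\tau\to\infty$. ∎

**Theorem 5.4.** *Fix a finite collection of block lengths. For all $h<1/2$ close enough to $1/2$, every arrangement that minimizes $E$ satisfies*

$$\kappa_{m_1}\ge\kappa_{m_2}\ge\dots\ge\kappa_{m_J}.$$

*In particular, blocks of length one come first and blocks of length five come last. Lengths at most five occur in nondecreasing order, and lengths at least five in nonincreasing order.*

**Proof.** There are finitely many arrangements, and in each of them all $\lambda_i$ tend to $1$ as $h\uparrow1/2$. So Lemma 3.5 applies at the start of every block when $h$ is close enough to $1/2$. If $\kappa_{m_i}<\kappa_{m_{i+1}}$, interchanging these two blocks strictly decreases $E$. The remaining assertions follow from (3.14). ∎

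**Remark 5.5.** (a) The optimality statements concern the worst case over $\mathcal K(L,\nu)$. The bound (4.1) holds for each problem in the class, including those with a center-Lipschitz constant $L_0<L$ as in [9]. We do not claim that the same ordering is best for each individual operator, or for the subclass with a prescribed ratio $L_0/L<1$.

(b) The product in (1.9) equals $\lim\lambda^{-m}u_m$. It is the value of the Koenigs linearizing function of the quadratic map (1.8) at its critical point. Up to normalization, this function of $\lambda$ was studied by Yoccoz [15] in connection with Siegel discs. No result from that theory is used here.

## 6 Numerical Examples

The values below are rounded evaluations of (3.6) and (4.1).

**Example 1: Ordering of (1.3) and (1.4).** Let $F(x)=\frac12x^2-x+\frac49$ and $x_0=0$. Then $L=1$ and $h=4/9$, and the worst-case errors are attained. In the variable $w=e^{-2\xi}$, which starts at $1/2$, method (1.3) is $w\mapsto w^4$ and method (1.4) is $w\mapsto w^3(2+w)/(1+2w)$. The error is $\frac23w/(1-w)$.

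| Iterations of each method | (1.3) first | (1.4) first |
|---|---|---|
| 1 | $2.99\cdot10^{-4}$ | $3.98\cdot10^{-4}$ |
| 2 | $4.8\cdot10^{-43}$ | $3.8\cdot10^{-36}$ |

With two iterations of each method, the best ordering gains about seven digits.

**Example 2: A Hammerstein equation.** We use the operator of [9, Example 2] on a smaller domain. Let $\mathcal X=\mathcal Y=C[0,1]$, $\mathcal D=U(0,4/3)$, $x_0=1$ and

$$F(x)(s)=x(s)-1-\int_0^1G(s,t)\,x(t)^3\,dt,\qquad G(s,t)=\min(s,t)-st.$$

Since $\max_s\int_0^1G(s,t)\,dt=1/8$, we have

$$\|F'(x_0)^{-1}\|\le\tfrac85,\qquad \|F(x_0)\|\le\tfrac18,\qquad \|F'(x)-F'(y)\|\le\|x-y\|\quad(x,y\in\mathcal D).$$

So we may take $L=8/5$ and $\nu=1/5$. Then $h=0.32<h_c$, $t^*=1/4$ and $\bar U(x_0,t^*)\subset\mathcal D$. With five operator values and two derivatives, the guaranteed errors are as follows.

| Schedule | $(1,4)$ | $(2,3)$ | $(3,2)$ | $(4,1)$ |
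|---|---|---|---|---|
| $E$ | $4.63\cdot10^{-6}$ | $8.54\cdot10^{-7}$ | $1.14\cdot10^{-6}$ | $9.92\cdot10^{-6}$ |

The minimum occurs at $(2,3)$, as Theorem 5.1 asserts.

**Example 3: Above the threshold.** For $h=0.48$ we have $\lambda_0=0.8$ and $K_\infty(0.8)\approx0.842$. By (5.2), the schedule $(k+1,k)$ has a worst-case error about $16\%$ smaller than that of $(k,k+1)$ when $k$ is large.

For $h=0.495$ we have $\lambda_0=0.9$, and (3.5) gives $K_\infty(0.9)<0.722<0.9^3$. Thus $\tau>3$. By Theorem 5.3, for fixed $J\ge2$ and large $N$, the first block of an optimal schedule is at least three steps longer than every other block.
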